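# The Price of Reward-Inaction Learning in Routing Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Players who use the Linear Reward-Inaction algorithm in a routing game eventually settle on one path each. We determine how much this final routing can cost, relative to the optimum, as the step size tends to zero. For affine latencies the worst ratio is exactly $3+\sqrt5$, twice the price of anarchy. With equal weights it is exactly $(41+\sqrt{145})/16$. Once the multiples of any one non-affine latency function are also allowed, it is unbounded. The lower bounds hold with probability tending to one, from the uniform initial strategies, in acyclic networks where every path is available.

*Keywords:* learning automata, routing game, price of anarchy, potential function, replicator equation

## 1. Introduction

In a routing game, each of finitely many users sends unsplittable traffic through a network and looks for a path of low latency. Barth, Bournez, Boussaton and Cohen [5] let the users learn by the Linear Reward-Inaction algorithm, which needs only the latency of the path just taken. As its step size $b$ tends to $0$, the strategies follow a replicator equation. They showed that affine latencies give this equation a potential, which drives it to equilibria, and that quadratic latencies admit no potential of the same kind.

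An actual run has a fixed $b>0$, and it ends with every player using a single path. We ask how expensive this final routing can be when $b$ is small. We call its worst ratio to the optimal cost the *price of the algorithm*. One would expect to find the price of anarchy, since the replicator equation has no regret and the classical bounds cover all no-regret play. The answer is different.

| Class of games | Price of anarchy | Price of the algorithm |
|---|---|---|
| affine, equal weights | $5/2$ | $(41+\sqrt{145})/16\approx3.315$ |
| affine, any weights | $(3+\sqrt5)/2$ | $3+\sqrt5\approx5.236$ |
| quadratic, any weights | $\approx9.909$ | $\infty$ |

The last entry stays infinite with any non-affine latency in place of the quadratic one. The potential of [5] therefore marks the exact limit of the algorithm's guarantee. The table also shows that the final routing can fail to be a Nash equilibrium with probability tending to one. In the convergence theorem of [5], the limit $b\to0$ must be taken before the limit in time.

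The lower bounds exploit extinction. Two identical players with the same initial strategy need about $b^{-1}\ln(1/b)$ steps to break their symmetry. During that wait, a slightly unattractive path of another player can disappear for good. We use such pairs as clocks. The population first waits at a bad equilibrium until its optimal paths are extinct. The clocks then lead it through moves that are almost neutral for each player but raise the total cost. The upper bounds combine the absence of regret early in the run with a proof that the potential never rises appreciably afterwards.

## 2. Related Work

The algorithm is a classical learning automaton [23], and its differential equation in games was studied in [26]. Börgers and Sarin [8] observed that the process is absorbed at pure profiles, so that its long-run behaviour can differ from that of the equation. Absorption at a wrong action is studied in [18, 21]. For one automaton in a stationary environment, its probability vanishes with $b$ [23]. We know of no earlier tight bound on the social cost of the absorbing profile.

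The prices of anarchy in the table are from [3, 10, 2], and they extend to no-regret play [25, 6]. For polynomial latencies, the sink equilibria of best-response dynamics also have bounded inefficiency [15]. The weighted potential for affine latencies appears in [13], and the latency classes admitting a potential are characterized in [16].

Other work suggests that learning with small steps does better than the worst equilibrium. This is proved for multiplicative weights in [20], and worst-case equilibria are shown to be fragile in [17, 24]. Costs above the price of anarchy are obtained in [9, 24] from steps large enough to destabilize the dynamics. Here the game is fixed and the step tends to zero.

Several of our tools have familiar origins:

- Comparing cost with potential is standard for improvement dynamics [4], and our multipliers follow the primal-dual method of [7].
- Proposition 5.1 is an argument in the style of Freidlin and Wentzell [14].
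- The clocks use a discrete form of Kifer's estimate for the exit time from a saddle [19].
- Logarithmic time scales are used in population genetics [11].
- Identical copies of players are used in [22] to make regret matching fail in potential games.

## 3. The Routing Model

Let $G=(V,E)$ be a directed acyclic graph, with parallel edges allowed. Each edge has a continuous nondecreasing latency $\ell_e:\mathbb R^+\to\mathbb R^+$. Player $i\in[N]$ has a weight $w_i>0$, a source and a destination, and may use any path between them.

A profile $a=(a_1,\dots,a_N)$ of paths induces loads, latencies and a social cost:
$$f_e(a)=\sum_{i:\,e\in a_i}w_i,\qquad c_i(a)=\sum_{e\in a_i}\ell_e(f_e(a)),\qquad C(a)=\sum_iw_ic_i(a).$$
We write $\mathrm{OPT}=\min_aC(a)$. The game is *affine* if $\ell_e(f)=\alpha_ef+\beta_e$ with $\alpha_e,\beta_e\ge0$, and *unweighted* if all $w_i=1$. We do not normalize the total weight. For polynomial latencies, doing so only rescales the coefficients.

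Let $K$ be the set of mixed profiles $Q=(q_1,\dots,q_N)$. Its corners are the pure profiles. The expected latency of player $i$ on path $s$ is $h_{i,s}(Q)$, and $\bar h_i=\sum_sq_{i,s}h_{i,s}$.

## 4. The Algorithm and Its Outcome

Fix a constant $X$ larger than every $c_i(a)$. The utilities $r_i(a)=1-c_i(a)/X$ then lie in $[r_0,1]$ for some $r_0>0$.

**Definition 4.1 (Linear Reward-Inaction).** The initial profile $Q[0]$ has positive coordinates and does not depend on $b\in(0,1)$. At step $t$ the players draw their paths $a_i$ independently from $q_i[t]$. With $e_s$ the unit vector of path $s$, they set
$$q_i[t+1]=q_i[t]+b\,r_i(a)\,(e_{a_i}-q_i[t]).$$

The expected increment is $(b/X)\phi(Q[t])$, where
$$\phi_{i,s}(Q)=-q_{i,s}\big(h_{i,s}(Q)-\bar h_i(Q)\big).$$
In the time $\theta=bt/X$, the mean dynamics is thus the replicator equation $Q'=\phi(Q)$.

Throughout, "w.h.p." means with probability tending to one as $b\to0$, everything else being fixed. A random term $o(1)$ tends to zero in probability, uniformly over the times under discussion.

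### 4.1. The final profile

**Proposition 4.1.** *If some paths, possibly of several players, have total probability $\varepsilon\le1/2$ at some step, then with probability at least $e^{-2\varepsilon/(br_0)}$ none of them is chosen again. Almost surely, a single profile $a^\infty$ is played from some step on.*

*Proof.* While these paths are not chosen, their total probability is multiplied by at most $1-br_0$ at each step. They are therefore avoided forever with probability at least
$$\prod_{k\ge0}\big(1-\varepsilon(1-br_0)^k\big)\ge e^{-2\varepsilon/(br_0)}.$$
The product is positive for every $\varepsilon<1$. Applying it to each player shows that, for fixed $b$, the currently most likely profile is played forever with probability bounded below uniformly in the state. Lévy's zero-one law gives the second claim. □

**Definition 4.2.** The *price of the algorithm* on a class of games is the infimum of the $\rho$ such that $C(a^\infty)\le\rho\,\mathrm{OPT}$ w.h.p., for every game of the class, every $X$ and every $Q[0]$.

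### 4.2. Evolution on a logarithmic time scale

Put $L=\ln(1/b)$. We use the slow time $\tau=\theta/L$ and write $Q(\tau)=Q[\lfloor\tau XL/b\rfloor]$. The *deficit* of a path is
$$S_{i,s}(\tau)=\int_0^\tau(h_{i,s}-\bar h_i)(Q(\sigma))\,d\sigma .$$

**Proposition 4.2.** *Fix $T$. W.h.p. the following hold for all $i$, $s$ and $\tau\le T$.*

*(a) $q_{i,s}(\tau)\le L\,b^{S_{i,s}(\tau)}$.*

*(b) If $S_{i,s}(\tau)\ge2$, then $s$ is* extinct*: it is never chosen again, and its probability stays below $Lb^2$.*

*(c) If $S_{i,s}\le1/2$ on $[0,\tau]$, then $S_{i,s}(\tau)\ge-o(1)$.*

*Proof.* Let
$$\Pi_t=\prod_{k<t}\Big(1-\frac bX(h_{i,s}-\bar h_i)(Q[k])\Big).$$
There are $O(L/b)$ steps, so $\Pi_t=(1+o(1))\,b^{S_{i,s}}$. The ratio $Y_t=q_{i,s}[t]/\Pi_t$ is a nonnegative martingale. It exceeds $L/2$ with probability at most $2/L$, which gives (a).

For (b), apply Proposition 4.1 at the first step where $q_{i,s}\le Lb^2$.

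For (c), stop $Y$ when the deficit first exceeds $1/2$. An increment of $q_{i,s}$ has conditional variance at most $b^2q_{i,s}$. An increment of the stopped martingale therefore has conditional variance $O(b^2Y_t/\Pi_t)=O(b^{3/2}Y_t)$. The total variance is $O(L\sqrt b)$, so by Doob's inequality the stopped martingale stays above $q_{i,s}[0]/2$ w.h.p. Since $q_{i,s}\le1$, we get $S_{i,s}\ge-O(1/L)$. □

## 5. Upper Bounds for Affine Games

For an affine game put
$$\Phi(a)=\sum_e\Big[\beta_ef_e+\frac{\alpha_e}2\Big(f_e^2+\sum_{i:\,e\in a_i}w_i^2\Big)\Big],\qquad\text{so that}\qquad\Phi\le C\le2\Phi. \tag{1}$$
Its expectation $F(Q)$ is the potential of [5]. It is affine in each $q_i$, and along the replicator equation
$$F'=-\sum_{i,s}w_iq_{i,s}(h_{i,s}-\bar h_i)^2 .$$
This is negative except at stationary points. These are critical points of the polynomial $F$ on faces of $K$, so $F$ takes finitely many values at them. We call them the *critical values*.

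### 5.1. The potential over a whole run

The differential equation describes only $O(1/b)$ steps. To control the rest, we first bound the length of a run. Distances in $K$ are $\ell^1$ distances.

**Proposition 5.1.** *For every $\varepsilon>0$, w.h.p. the process comes within $b^2$ of a corner in at most $e^{\varepsilon/b}$ steps.*

*Proof.* Write the increment of $Q$ as $b\,\Gamma(Q,a)$. A *control* is a piecewise continuous family $u_\theta$ of real functions on pure profiles, over a bounded time interval, with $\|u_\theta\|_\infty\le1/4$. Its *energy* is $\int\|u_\theta\|_\infty^2\,d\theta$.

Tilt the process by multiplying the probability of drawing $a$ by $1+u_\theta(a)-E_Qu_\theta$. By the inequalities of Doob and Gronwall, the tilted process follows
$$Q'=\phi(Q)+X\operatorname{Cov}_Q(u_\theta,\Gamma) \tag{2}$$
up to $o(1)$, uniformly in the initial state. Each step contributes at most $\|u_\theta\|_\infty^2$ to its relative entropy with respect to the true process.

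Fix $Q$. Let $\mathcal R$ be the set of points that (2) can approach arbitrarily closely from $Q$ with arbitrarily small energy. It is compact. By continuity in the initial condition, any point approachable in this way from a point of $\mathcal R$ is also in $\mathcal R$.

Choose $\hat Q\in\mathcal R$ minimizing $F$ and, subject to that, maximizing the Euclidean norm. It is stationary, since otherwise the zero control would lower $F$. We claim that it is a corner.

Suppose instead that $\hat Q$ is in the relative interior of a face $\Omega$ of positive dimension. For a nonzero vector $v$ tangent to $\Omega$, the quantity
$$\langle v,\Gamma\rangle=\sum_ir_i(a)\big(v_{i,a_i}-\langle v_i,q_i\rangle\big)$$
takes both signs on the profiles of $\Omega$. Hence $u\mapsto\operatorname{Cov}_Q(u,\Gamma)$ maps onto the tangent space. Near $\hat Q$, any curve in $\Omega$ whose velocity differs from $\phi$ by $O(\zeta)$ can thus be followed with $\|u\|_\infty=O(\zeta)$. There are two cases.

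- Suppose $F$ is constant on $\Omega$. Then $\phi=0$ on $\Omega$. A fixed short segment through $\hat Q$ can be travelled at speed $\zeta$ with energy $O(\zeta)$. It lies in $\mathcal R$, which contradicts the maximality of the norm.
- Suppose $F$ is not constant on $\Omega$. Being affine in each $q_i$, it has no local minimum inside $\Omega$. Arbitrarily small energy therefore reaches a point with lower $F$. From there, the zero control brings $F$ down to a critical value below $F(\hat Q)$. There are finitely many critical values, so by compactness $\mathcal R$ contains a point with lower $F$, again a contradiction.

This proves the claim. By compactness of $K$, for each $\eta>0$ there are finitely many controls of energy at most $\eta$ such that every state is brought within $\eta$ of a corner by one of them.

If a law $\tilde P$ has relative entropy $\mathcal H$ with respect to $P$, then $P(A)\ge\exp(-(\mathcal H+\ln2)/\tilde P(A))$. So from any state, the true process comes within $2\eta$ of a corner in $O(1/b)$ steps with probability at least $e^{-O(\eta)/b}$. By Proposition 4.1, with a further probability $e^{-O(\eta)/b}$ it then plays only that corner, and is within $b^2$ of it after $O(L/b)$ steps. Take $\eta$ small compared with $\varepsilon$ and repeat the attempt. □

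**Proposition 5.2.** $\Phi(a^\infty)\le\inf_tF(Q[t])+o(1)$.

*Proof.* Fix $\eta>0$. Choose finitely many closed intervals of positive length, free of critical values, such that every open interval of length $\eta$ in the range of $F$ contains one of them.

While $F(Q[t])$ is in one of these intervals, its increments are $O(b)$ and have mean at most $-cb$, for a constant $c>0$. So $\exp(c'F/b)$ is a supermartingale there for a small $c'>0$. An upward crossing of the interval, beginning at a given step, thus has probability at most $e^{-2\varepsilon/b}$ for some $\varepsilon>0$.

W.h.p. no crossing begins in the first $e^{\varepsilon/b}$ steps. By Propositions 5.1 and 4.1, w.h.p. the process has by then come within $b^2$ of $a^\infty$ and stays there. Hence $F$ never rises by more than $\eta+o(1)$. □

### 5.2. The cost of the final profile

Let $\omega=(1+\sqrt5)/2$. Let $\rho_*=(41+\sqrt{145})/16$, the larger root of $8\rho^2-41\rho+48$.

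**Theorem 1.** *In every affine game, $C(a^\infty)\le(3+\sqrt5)\,\mathrm{OPT}$ w.h.p. If the game is unweighted, $C(a^\infty)\le\rho_*\,\mathrm{OPT}$ w.h.p.*

*Proof.* There are finitely many profiles, so it suffices to prove both bounds up to $o(1)$.

Let $\mu$ be the average, over $0\le\tau\le1/(2X)$, of the product distributions $Q(\tau)$. No deficit exceeds $1/2$ on this interval. Proposition 4.2(c) therefore gives, simultaneously for all profiles $a'$,
$$E_\mu C(a)\le E_\mu\sum_iw_ic_i(a_i',a_{-i})+o(1). \tag{3}$$
Proposition 5.2 gives
$$\Phi(a^\infty)\le E_\mu\Phi(a)+o(1). \tag{4}$$

*Weighted games.* For $a'$ optimal, the Cauchy–Schwarz inequality bounds the sum in (3) by $\sqrt{C(a)\,\mathrm{OPT}}+\mathrm{OPT}$, as in [3]. Hence $E_\mu C\le\omega^2\,\mathrm{OPT}+o(1)$. By (1) and (4), $C(a^\infty)\le2\omega^2\,\mathrm{OPT}+o(1)$, and $2\omega^2=3+\sqrt5$.

*Unweighted games.* Let $x,y,z$ be the loads of an edge under an optimum, under $a$ and under $a^\infty$. Use (3) for the optimum, (3) for $a'=a^\infty$, and (4). They show that each of the following, summed over the edges and averaged under $\mu$, is at most $o(1)$:
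$$\begin{aligned}&\alpha_e\big(y^2-x(y+1)\big)+\beta_e(y-x),\\&\alpha_e\big(y^2-z(y+1)\big)+\beta_e(y-z),\\&\alpha_e\big(z(z+1)-y(y+1)\big)+2\beta_e(z-y).\end{aligned}$$
Multiply them respectively by
$$\lambda_1=\frac{\rho_*}2\approx1.6575,\qquad\lambda_2=\frac{3(\rho_*-3)}2\approx0.4726,\qquad\lambda_3=\rho_*-\frac94\approx1.0651,$$
which satisfy $\lambda_1+\lambda_2=2\lambda_3$. Add the results to $\rho_*\mathrm{OPT}-C(a^\infty)$. It suffices to show that the total coefficients of $\alpha_e$ and $\beta_e$ are nonnegative.

The coefficient of $\beta_e$ is $\lambda_1x+(\lambda_1-1)z\ge0$. That of $\alpha_e$ is
$$W=\lambda_1x(2x-y-1)+\lambda_3y(y-1)+(\lambda_3-1)z^2+\big(\lambda_3-\lambda_2(y+1)\big)z .$$
For $y\le1$, all four terms are nonnegative. For $y=2$,
$$W=\lambda_1(2x-1)(x-1)+(z-3)\big((\lambda_3-1)z-\lambda_2/3\big).$$
This is nonnegative at integers, because the last factor vanishes between $2$ and $3$. For $y\ge3$, minimizing over real $x$ and $z$ gives
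$$W\ge\lambda_3y(y-1)-\frac{\rho_*(y+1)^2}{16}-\frac{(\lambda_2(y+1)-\lambda_3)^2}{4(\lambda_3-1)} .$$
The coefficient of $y^2$ vanishes by the equation defining $\rho_*$. What remains is at least $0.67y-1.56>0$. □

## 6. Networks That Lead the Players Upwards

### 6.1. Ladders

We first describe populations abstractly, and then turn the description into a network.

A *scheme* has finitely many *classes* $i$ with weights $w_i$, *levels* $0,\dots,M$ with $M\ge2$, and finitely many *resources*. A resource has a latency function and a finite list of *slots*. Each slot is labelled by a pair $(i,j)$ of a class and a level, and labels may repeat.

Let $Z=(Z_{i,j})$ give each class a distribution on the levels. Occupy each slot labelled $(i,j)$ independently with probability $Z_{i,j}$, and let it carry load $w_i$ when occupied. For each slot, take the expected latency of its resource given that this slot is occupied. Let $H_{i,j}(Z)$ be the sum of these quantities over all slots labelled $(i,j)$. It is a polynomial in $Z$. A one-slot resource can add any nonnegative constant to it.

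For $\xi\in[0,M]$, let $Z^\xi$ give every class the distribution on $\{\lfloor\xi\rfloor,\lceil\xi\rceil\}$ with mean $\xi$. The cost of level $k$ is $C_k=\sum_iw_iH_{i,k}(Z^k)$.

**Definition 6.1.** A scheme is a *ladder* if, for every class $i$:

1. $H_{i,0}(Z^1)\ge H_{i,1}(Z^1)$;
2. for each $\xi\in[1,M]$, the value $H_{i,j}(Z^\xi)$ is the same for all $j\ge\lfloor\xi\rfloor$.

Thus level $1$ is an equilibrium, and while the classes climb together, nobody minds going higher. Level $0$ will stand for the optimum.

**Theorem 2.** *For every ladder and every $\eta>0$, there are a routing game and an integer $n$ such that $\mathrm{OPT}\le n(C_0+\eta)$ and, from the uniform initial strategies and for any $X$,*
$$C(a^\infty)\ge n(C_M-\eta)\quad\text{w.h.p.}$$
*The game uses the weights of the ladder. Each of its latencies is affine or a positive multiple of a latency of the ladder.*

The proof occupies the rest of this section.

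### 6.2. From a ladder to a network

**Proposition 6.1.** *For every $\delta>0$ and all large $n$, there is a routing game with $n$ players of each class, in which each player $p$ has exactly one path for each level and no other path. Let $i(p)$ be the class of $p$, let $g_{p,j}$ be its expected latency on path $j$, and let $Z(Q)$ consist of the class averages of $Q$. Then*
$$\sum_{p,j}\big|g_{p,j}(Q)-H_{i(p),j}(Z(Q))\big|\le\delta n\qquad\text{for all }Q. \tag{5}$$
*When all players use level $1$, the difference $g_{p,j}-H_{i(p),j}(Z^1)$ does not depend on $j$.*

*Proof.* Make $dn$ copies of each resource and divide their latencies by $d$. Give each slot of each copy to an independent, uniformly chosen player of its class. In a pure profile, a slot is occupied when its holder chooses its level. Provisionally define $g_{p,j}$ by summing, over the level-$j$ slots of $p$, the latency of the copy when that slot is counted as occupied.

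Fix a pure profile $a$ and signs $\sigma_{p,j}=\pm1$. The sum $\sum\sigma_{p,j}g_{p,j}(a)$ has mean $\sum\sigma_{p,j}H_{i(p),j}(Z(a))$. Grouped by copies, it has $O(dn)$ independent terms of size $O(1/d)$. By Hoeffding's inequality, a deviation of $\delta'n$ has probability at most $2e^{-c\delta'^2dn}$. There are $e^{O(n)}$ profiles and sign patterns. So for a large fixed $d$, (5) holds with $\delta'$ for all pure profiles, with probability tending to one as $n\to\infty$.

We now delete a few copies, as in [12]. Order the copies in a fixed way. A *cycle* consists of copies $e_1<\dots<e_k$, $k\ge2$, and distinct players $p_1,\dots,p_k$, such that $p_l$ and $p_{l+1}$ both hold slots of $e_l$, where $p_{k+1}=p_1$. The expected number of cycles is at most
$$\sum_k\frac{O(dn)^k}{k!}\,O(n)^k\,O(n^{-2})^k\le e^{O(d)} .$$
The expected number of copies in which some player holds two slots is $O(d)$. Delete these, and one copy from each cycle. For some outcome of the random choice, the bound for pure profiles holds and the number of deletions is bounded independently of $n$.

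Make each remaining copy an edge with its own endpoints. Give each player a new source and destination. Its path $j$ visits, in increasing order, the copies in which it holds a slot of level $j$, joined by private edges of zero latency. The graph is acyclic.

Any other path from the source of $p$ to its destination would pass from private edges of $p$ to those of other players and back. The changes of owner would occur at increasing copies. A shortest stretch returning to the same owner would be a cycle. So there is no other path.

Averaging over $a\sim Q$ extends the bound to mixed profiles, because $E\|Z(a)-Z(Q)\|=O(n^{-1/2})$. Finally, add the smallest nonnegative constants to private edges that make the last assertion true. They total $O(M\delta'n)$. A small enough $\delta'$ gives (5). □

### 6.3. Clocks

Call the players of Proposition 6.1 the *main* players. Take a large $\tau_0$ and put
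$$\gamma=\frac1{48M},\qquad\lambda=\frac9{4\tau_0},\qquad\varepsilon_k=\frac\gamma{\tau_0}\Big(\frac\gamma8\Big)^{k-1},\qquad\tau_k=\tau_0+\frac4{\varepsilon_k}\quad(1\le k<M).$$
Let $T=\tau_{M-1}$. In each class, give the $n$ players the values $\gamma_p=\gamma(1+l/n)$, $l=1,\dots,n$. Define
$$J_{p,M}=0,\qquad J_{p,k}=J_{p,k+1}+\gamma_p/\tau_0+\varepsilon_k .$$
Then $3J_{p,k}\le9M\gamma/\tau_0=\lambda/12$.

For each main player $p$, of weight $w$, and each $1\le j<M$, write $J=J_{p,j}$. Insert an edge of latency $3Jf/w$ in a private part of path $j$ of $p$. Attach a *clock* to it: two new players of weight $w$, with a common new source and destination, and two paths.

- Path $A$ consists of a new edge of latency $(\lambda-3J)f/w$, the inserted edge, and a new edge of zero latency.
- Path $B$ has constant latency $4\lambda/3+3J\,\mathbf 1_{j=1}$.

This creates no other paths for any player. Let $x$ and $y$ be the probabilities with which the two clock players choose $A$. For the first of them,
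$$h_A-h_B=\lambda\big(y-\tfrac13+\nu\big),\qquad\nu=\frac{3J}\lambda\,(q_{p,j}-\mathbf 1_{j=1}),\qquad|\nu|\le\tfrac1{12}, \tag{6}$$
and symmetrically for the second.

Player $p$ expects latency $3J(1+x+y)$ on the inserted edge. Write $h_{p,j}=g_{p,j}+\pi_{p,j}$. Add private constants to the terms $\pi_{p,j}$ so that, when every clock has $x+y=2/3$,
$$\pi_{p,0}-\pi_{p,1}=3/\tau_0,\qquad\pi_{p,k+1}-\pi_{p,k}=\gamma_p/\tau_0\quad(1\le k<M). \tag{7}$$
When every clock has $x+y=1$, each $\pi_{p,k}$ with $k\ge1$ is larger by $J_{p,k}$, so
$$\pi_{p,k+1}-\pi_{p,k}=-\varepsilon_k . \tag{8}$$
These additions contribute $O(n/\tau_0)$ to the cost of any profile, with a constant depending only on the ladder.

Finally, replace a private zero-latency edge of each level-$1$ path by $R$ parallel copies, and double each path $B$. The total probability of a group of identical paths obeys the rule of Definition 4.1. We may therefore merge the copies again. The uniform start becomes $x=y=1/3$ and $q_{p,j}=1/(R+M)$ for $j\ne1$.

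Let $Q^*$ be the stationary point at which all main players use level $1$ and all clocks have $x=y=1/3$.

**Proposition 6.2.** *If $R$ is large enough, then for every $\zeta>0$:*

*(i) $Q(\tau)=Q^*+o(1)$ for $\zeta\le\tau\le\tau_0-\zeta$;*

*(ii) every clock has $x+y=1+o(1)$ for $\tau_0+\zeta\le\tau\le T$.*

*Proof.* Up to slow time $T$, the martingale part of $Q$ has variance $O(bL)$. By Doob's inequality, w.h.p. $Q$ stays within $O(L\sqrt b)$ of a curve $Y$ satisfying
$$dY/d\theta=\phi(Y)+O(L\sqrt b). \tag{9}$$

*Part (i).* Use the coordinates $q_{p,j}$ for $j\ne1$, and $x\pm y$ for each clock. The Jacobian of $\phi$ at $Q^*$ is triangular. The eigenvalue of $q_{p,j}$ is $-(h_{p,j}-h_{p,1})(Q^*)$. It is negative by Definition 6.1, Proposition 6.1 and (7). By (6), the eigenvalues of $x+y$ and $x-y$ are $-\kappa$ and $\kappa$, where
$$\kappa=2\lambda/9=1/(2\tau_0).$$

The exact solution of the replicator equation keeps $x=y$ in every clock, so it converges to $Q^*$ if $R$ is large. For any $\kappa'>\kappa$, distances between solutions near $Q^*$ grow at rate at most $\kappa'$ in a suitable norm. By (9) and Gronwall's inequality, the process is within $O(Lb^{1/2-\kappa'\tau})$ of the exact solution as long as this quantity is small. Taking $\kappa'$ close to $\kappa$ proves (i).

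As $\zeta$ is arbitrary, (i) and (7) give, for $\tau\le\tau_0$,
$$S_{p,j}(\tau)=(j-1)\gamma_p\frac\tau{\tau_0}+o(1)\quad(j\ge1),\qquad S_{p,0}(\tau)\ge\frac{3\tau}{\tau_0}-o(1). \tag{10}$$

*Part (ii).* We may take $\zeta$ small. Deficits are Lipschitz, so by (10) those of the levels $j\ne1$ exceed a positive constant on $[\zeta/4,\tau_0+\zeta]$. By Proposition 4.2(a), $\nu=o(1)$ on this interval.

Fix a clock and let $D=x-y$. By (6), the expected increment of $D$ is exactly $(b/X)\kappa_tD$, where
$$\kappa_t=\lambda\big[(\tfrac13-\nu)(1-x-y)+xy\big].$$
Take a small $c>0$. Let $\sigma$ be the first slow time after $\zeta/4$ at which one of $|x-\frac13|$, $|y-\frac13|$, $|\nu|$ exceeds $c$. Before $\sigma$ we have $\kappa_t\ge\kappa-O(c)$.

Before $\sigma$, the players choose $(A,B)$ with probability bounded below, and this changes $D$ by at least $br_0/2$. So the expected increment of $D^2$ is at least a constant times $b^2$. By optional stopping, either $\sigma$ occurs or $|D|$ reaches $L^{1/4}\sqrt b$ within an expected $O(\sqrt L/b)$ steps. This is a slow time $o(1)$.

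From then on, $D/\prod(1+b\kappa_t/X)$, stopped at $\sigma$, is a martingale with total variance $O(b)$. W.h.p. it keeps at least half of its initial absolute value. After a further slow time $\tau$, and before $\sigma$, we thus have $|D|\ge b^{1/2-(\kappa-O(c))\tau}$. For small $c$ this forces $\sigma\le\tau_0+\zeta/2$.

The quantity $m=x+y-2/3$ is $o(1)$ at slow time $\zeta/4$. Its drift is
$$-\tfrac\lambda2\big(x(1-x)+y(1-y)\big)m+O(D^2+|\nu|).$$
By (9), $m=O(c^2)+o(1)$ until $\sigma$. Hence $|D|\ge c$ at $\sigma$, say with $x>y$.

For $\nu=0$, the clock is a two-by-two potential game, and $\ln\frac x{1-x}-\ln\frac y{1-y}$ has derivative $\lambda(x-y)$. Its interior orbits with $x>y$ therefore converge to $(1,0)$. By compactness and (9), the clock enters $\{x\ge7/8,\ y\le1/8\}$ within a bounded $\theta$-time after $\sigma$.

On the larger set $\{x\ge5/6,\ y\le1/6\}$, (6) makes $1-x$ and $y$ decay exponentially for every $|\nu|\le1/12$. By (9), both are $o(1)$ on $[\tau_0+\zeta,T]$, whatever the main players do. □

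### 6.4. Evolution of the main players

*Proof of Theorem 2.* We choose $\tau_0$ large, then $\delta$ small, then $n\ge\delta^{-1/2}$ large, then $R$, and finally let $b\to0$.

Call $[\tau_{k-1},\tau_k]$ *stage $k$*, and put $U_{p,k}(\tau)=\gamma_p-\varepsilon_k(\tau-\tau_0)$. During stage $k$,
$$U_{p,k}\le2\gamma,\qquad\gamma/2\le U_{p,j}\le2\gamma\quad(k<j<M),\qquad U_{p,k}(\tau_k)\le2\gamma-4. \tag{11}$$

In stage $k$, the *scheduled level* of $p$ is $k$ while $U_{p,k}\ge0$, and $k+1$ afterwards. All classes have the same values $\gamma_p$. The schedule therefore has class averages $Z^{\xi(\tau)}$ for some $\xi(\tau)\in[k,k+1]$.

By Definition 6.1, the values $H_{i,j}(Z)$, $j\ge k$, differ from each other by at most $\Lambda\|Z-Z^{\xi(\tau)}\|$, where $\Lambda$ depends only on the ladder. Set
$$\mathcal E(\tau)=3\sqrt\delta+\Lambda\int_{\tau_0}^\tau\big\|Z(Q(\sigma))-Z^{\xi(\sigma)}\big\|\,d\sigma .$$

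Call $p$ *regular* if its terms in (5), integrated over $[0,T]$, total at most $\sqrt\delta$. At most $T\sqrt\delta\,n$ players are not regular. For a regular player, (8), (10) and Proposition 6.2 give w.h.p., during stage $k$,
$$|S_{p,j+1}-S_{p,j}-U_{p,j}|\le\mathcal E-\sqrt\delta\qquad(k\le j<M). \tag{12}$$

**Claim.** *As long as $\mathcal E\le\gamma/4$, the following hold for every regular $p$. Level $k$ is extinct at the end of stage $k$. During stage $k$, if $|U_{p,k}|\ge\mathcal E$, then $p$ gives probability $1-o(1)$ to its scheduled level.*

We drop the index $p$. Assume inductively that, at the start of stage $k$, the levels below $k$ are extinct and the other deficits have stayed below $1/2$. For $k=1$ this follows from (10) and Proposition 4.2(b).

By (11) and (12), during the stage $S_{k+1}\le S_k+3\gamma$. Also $S_{k+1}<\dots<S_M$, with gaps in $[\gamma/4,3\gamma]$. Some level $j\ge k$ has probability at least $1/(2M)$, so Proposition 4.2(a) gives
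$$\min(S_k,S_{k+1})\le o(1).$$
Hence all deficits of levels above $k$ stay below $3M\gamma+o(1)<1/2$. By Proposition 4.2(c), $S_{k+1}\ge-o(1)$. The levels above $k+1$ then have deficit at least $\gamma/4-o(1)$, and so have probability $o(1)$.

If $U_k\le-\mathcal E$, then (12) gives $S_k\ge S_{k+1}+\sqrt\delta$, so level $k$ has probability $o(1)$. At $\tau_k$, (11) and (12) give $S_k>2$, so level $k$ is extinct.

If $U_k\ge\mathcal E$, the same inequality has held since the start of the stage, by monotonicity. Throughout that time $S_{k+1}\ge S_k+\sqrt\delta$, and so $S_k\le o(1)$. Proposition 4.2(c) now gives $S_k\ge-o(1)$, and level $k+1$ has probability $o(1)$. This proves the claim and the induction step.

In each class, the fraction of players with $|U_{p,k}|<\mathcal E$ is at most $2\mathcal E/\gamma+1/n$. While $\mathcal E\le\gamma/4$, the claim therefore gives
$$\mathcal E'=O\big(\mathcal E/\gamma+1/n+T\sqrt\delta\big)+o(1)\le\Lambda'\mathcal E,$$
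where $\Lambda'$ depends only on the ladder and $\tau_0$. Choose $\delta$ with $3\sqrt\delta\,e^{\Lambda'T}<\gamma/4$. The claim then applies up to $T$, and every regular player ends at level $M$.

By (5), $C(a^\infty)\ge n\big(C_M-O(T\sqrt\delta)\big)$. Placing all main players at level $0$ shows that $\mathrm{OPT}\le n\big(C_0+O(\delta)+O(1/\tau_0)\big)$. □

## 7. Three Ladders

In this section, slots whose labels are out of range are omitted.

### 7.1. Affine latencies, arbitrary weights

**Proposition 7.1.** *There are affine ladders with $M=2$ and $C_2/C_0$ arbitrarily close to $3+\sqrt5$.*

*Proof.* Take classes $i=1,\dots,I$ with $w_i=\omega^i$. Fix $k\ge2$, and let $m=\lfloor\omega^k\rfloor$ and $\vartheta=m\omega^{-k}$. Resource $i$ has latency $f/w_i^2$, one slot $(i,1)$, one slot $(i-1,0)$ and $m$ slots $(i-k,2)$. At $Z^{1+x}$, $0\le x\le1$,
$$w_iH_{i,1}=1+\vartheta x\,\mathbf 1_{i>k},\qquad w_iH_{i,2}=\Big[\Big(\vartheta+\frac{\vartheta^2}m\Big)(1-x)+\vartheta^2x\Big]\mathbf 1_{i+k\le I}.$$
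The slope in $x$ of the first exceeds that of the second by some $s_i\in[0,2]$. Add a linear resource with $m$ slots $(i,2)$, scaled to contribute $s_i\big(x+\frac1{m-1}\big)$ to $w_iH_{i,2}$. The slopes now agree.

At $Z^1$, $w_iH_{i,0}$ equals $\omega^{-1}+\omega^{-2}=1$ for $i<I$, and $0$ for $i=I$. Add constants so that all three values $w_iH_{i,j}(Z^1)$ equal $1+3/(m-1)$. The result is a ladder, with
$$C_0=(I-1)\omega^{-2}+1+\frac{3I}{m-1},\qquad C_2=\sum_iw_iH_{i,1}(Z^2)\ge(I-k)(1+\vartheta).$$
Let $I\to\infty$ and then $k\to\infty$. The ratio tends to $2\omega^2$. □

### 7.2. Affine latencies, equal weights

**Proposition 7.2.** *There are affine ladders with one class of weight $1$, $M=2$, and $C_2/C_0$ arbitrarily close to $\rho_*$.*

*Proof.* A resource of type $(x,y,z)$ has these numbers of slots at levels $0,1,2$, and latency $\alpha f$. The functions $H_j$ are affine in $Z$. So the scheme is a ladder whenever
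$$\sum\alpha\,\big(y^2-x(y+1),\ \ y^2-z(y+1),\ \ z^2-y(z+1)\big)=0. \tag{13}$$
Indeed, the three sums are $(H_1-H_0)(Z^1)$, $(H_1-H_2)(Z^1)$ and $(H_2-H_1)(Z^2)$.

The types $(0,1,0)$, $(1,1,0)$ and $(1,2,3)$ give the linearly independent vectors $(1,1,-1)$, $(-1,1,-1)$ and $(1,-5,1)$. Fix $s>1$ and add a resource of type $(k,4k,\lfloor4k(1+s)\rfloor)$ with $\alpha=1/(4k^2)$. As $k\to\infty$, its contribution to (13) tends to $(3,-4s,4s+4s^2)$.

The coefficients of the first three types that solve (13) then tend to the positive numbers
$$2s^2+2s-\tfrac32,\qquad3s^2+2s+\tfrac32,\qquad s^2 .$$
Hence
$$\frac{C_2}{C_0}=\frac{\sum\alpha z^2}{\sum\alpha x^2}\longrightarrow\frac{13s^2+8s+4}{4s^2+2s+7/4}.$$
At $s=(4-\rho_*)/(4\rho_*-13)\approx2.63$, this equals $\rho_*$. □

### 7.3. One non-affine latency

**Proposition 7.3.** *Let $\ell$ be a latency function that is not affine. There are ladders with two fixed weights, using only $\ell$ and affine latencies, for which $C_M/C_0$ is arbitrarily large.*

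*Proof.* For $u,v>0$ put
$$P_u=u\big(\ell(u+v)-\ell(u)\big),\qquad P_v=v\big(\ell(u+v)-\ell(v)\big).$$
Suppose these are always equal. Then $(u-v)\ell(u+v)=u\ell(u)-v\ell(v)$, an equation of the kind solved in [1]. Summing it cyclically over $u,v,w$ shows that the points of the graph of $\ell$ above $u+v$, $v+w$ and $w+u$ are collinear. Any three nearby positive numbers have this form, so $\ell$ would be affine. We can therefore fix $u,v$ with $P=P_v-P_u>0$.

Class $1$ has weight $u$ and class $2$ has weight $v$. Suppose both use a distribution $(z_j)$, with $z_{-1}=z_{M+1}=0$. Below, "const" is independent of $j$, $z$ and $M$. We use three families of resources.

1. For $-1\le j\le M$, take a resource of latency $\ell$ with slots $(2,j)$ and $(1,j+1)$. This family adds $\text{const}+P_uz_{j-1}$ to $uH_{1,j}$, and $\text{const}+P_vz_{j+1}$ to $vH_{2,j}$.

2. Let $\alpha=P_u/(uv)$. For each $A\subseteq\{-1,\dots,M\}$, take a resource of latency $2^{-M}\alpha f$, with slots $(2,j)$ for $j\in A$ and $(1,j+1)$ for $j\notin A$. Each label occurs in half of these resources. Two distinct labels occur together in a quarter of them, except that $(2,j)$ and $(1,j+1)$ never do. This family adds $\text{const}-P_uz_{j-1}-\alpha u^2z_j$ to $uH_{1,j}$, and $\text{const}-P_uz_{j+1}-\alpha v^2z_j$ to $vH_{2,j}$.

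3. For $1\le k\le M$, take a resource of latency $Pf/(Mv)^2$, with $M$ slots $(2,j)$ for each $j\ge k$. This family adds $P\sum_l\min(j,l)z_l+P\frac jM(1-z_j)$ to $vH_{2,j}$.

The terms $-\alpha u^2z_j$, $-\alpha v^2z_j$ and $-P\frac jMz_j$ have coefficients bounded independently of $M$. A linear resource with two slots of the same label adds any nonnegative multiple of $1+z_j$, so we can cancel them. We then equalize the remaining bounded constants across levels. This leaves
$$uH_{1,j}=\text{const},\qquad vH_{2,j}=\text{const}+P\sum_lz_l\big[\min(j,l)+\mathbf 1_{l=j+1}\big].$$
The bracket equals $l$ whenever $j\ge l-1$, which gives both conditions of Definition 6.1. Finally, $C_0$ does not depend on $M$, and $C_M=C_0+PM$. □

For $\ell(f)=f^2$, the weights $u=1$ and $v=2$ suffice, since $P_u=8$ and $P_v=10$.

Theorems 1 and 2, with these three ladders, give the main result.

**Theorem 3.** *The price of the Linear Reward-Inaction algorithm is:*

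- *$3+\sqrt5$ on affine routing games;*
- *$(41+\sqrt{145})/16$ on unweighted affine routing games;*
- *infinite on weighted routing games whose latencies are affine or positive multiples of $\ell$, for every non-affine latency function $\ell$.*

*In each case, every smaller ratio is exceeded with probability tending to one in some fixed game, started from the uniform strategies.*

**Remark 7.1.** For polynomials, unequal weights are needed in the third statement. Propositions 5.1 and 5.2 use only that $F$ is the expectation of a weighted potential. In an unweighted game whose latencies are polynomials of degree at most $k$ with nonnegative coefficients, Rosenthal's potential $\Phi=\sum_e\sum_{l=1}^{f_e}\ell_e(l)$ satisfies $\Phi\le C\le(k+1)\Phi$. By (3), (4) and the smoothness bound of [25], the price of the algorithm is then at most $k+1$ times the price of anarchy.

## 8. Conclusion

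Reward-Inaction has vanishing regret only until paths begin to die out. Afterwards, its efficiency rests on the potential. For affine latencies this gives exact constants, strictly above the price of anarchy. For weighted games with any larger cone of latency functions, no constant exists.

Our lower bounds use many commodities. They also use pairs of identical players with identical initial strategies, as the uniform start provides. We have not determined the price for a single commodity, or for randomly perturbed initial strategies. The exact price for unweighted polynomial games also remains open.
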